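# Transformations preserving monotone vector fields on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $U$ and $V$ be open convex subsets of Hadamard manifolds of finite dimension at least two. We determine all bijections between the tangent bundles $TU$ and $TV$ that preserve monotonicity in both directions. No continuity, linearity or compatibility with the fibres is assumed. Each such bijection is composed of a weighted lift of a geodesic diffeomorphism, a positive scaling, the addition of a Killing field, and a linear map that involves only the Euclidean factor of $V$. When $U$ and $V$ are the whole manifolds, the diffeomorphism is affine. Consequently, the monotone vector fields, ordered by inclusion, determine such a manifold up to affine equivalence, and determine an irreducible one up to scale. We also give applications to linearization, to inversion and to the proximal point algorithm.

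## 1. *Introduction*

Much of the theory of monotone operators on $\mathbb R^m$ rests on changes of variables. An operator is identified with its graph, and the inequality

$$\langle u-v,x-y\rangle\geqslant 0$$

survives translations, linear changes of coordinates, the addition of a skew operator, the inversion $(x,u)\mapsto(u,x)$ and Spingarn's partial inverses [**18**]. Inversion is the source of duality: on subdifferentials it is the Legendre–Fenchel transform.

Monotone vector fields on manifolds go back to Németh [**17**] and, in the multivalued case, to Da Cruz Neto, Ferreira and Lucambio Pérez [**7**]. Li, López and Martín-Márquez [**13**] developed maximal monotonicity and the proximal point algorithm on a Hadamard manifold $M$. Their main device [**13**, (3.5)] is again a change of variables, namely the bijection

$$TM\longrightarrow T_{x_0}M\times T_{x_0}M,\qquad (x,u)\longmapsto(\exp_{x_0}^{-1}x,\ P_{x_0,x}u), \tag{1.1}$$

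where $P_{x_0,x}$ is parallel transport. It carries upper semicontinuity and coercivity to a linear space, but it is not claimed to carry monotonicity. This suggests the question studied here: *which bijections between tangent bundles preserve monotonicity?* In particular, can a better choice of (1.1) reduce the curved theory to the linear one? Can monotone vector fields be inverted? Can two different manifolds have the same monotone vector fields?

In flat space, the question is close to the theorems of Alexandrov [**1**] and Zeeman [**19**] on maps preserving causality, and to Lester's theorem [**12**] on maps preserving quadratic cones. Analogues for convex functions are due to Artstein-Avidan and Milman [**3**] and, on convex domains, to these authors with Florentin [**2**].

In curved space, examples come from the projective invariance of the Killing operator (see [**16**, Theorem 2.2]). In constant curvature these examples are the infinitesimal Pogorelov maps of rigidity theory (see [**9**]). On the negative side, Kristály, Li, López-Acedo and Nicolae [**11**] showed that several affinity properties of the exponential map force flatness. We know of no earlier classification of the maps that preserve monotonicity on curved spaces.

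This paper gives such a classification for open convex subsets $U$ and $V$ of Hadamard manifolds of finite dimension at least two. Section 2 collects the geometric tools. Section 3 contains the main result, Theorem 3.8. It says that a bijection $TU\to TV$ preserving monotonicity in both directions has the form

$$(x,u)\longmapsto\Big(f(x),\ c\,J_f(x)^{2/(m+1)}(df_x^*)^{-1}u+Z(f(x))\Big), \tag{1.2}$$

followed by a linear map, such as a partial inverse, on the Euclidean factor of $V$. Here $m$ is the common dimension, $f$ is a diffeomorphism preserving unparametrized geodesics, $J_f$ is its Jacobian, $c>0$, and $Z$ is a Killing field. The main difficulty is to recover the fibres of $TU$ from the monotonicity relation alone.

Section 4 shows that $f$ is affine when $U$ and $V$ are the whole manifolds. The last section answers the three particular questions. A reduction, by such a bijection, to operators on an open convex Euclidean set exists exactly in constant curvature. An analogue of inversion exists only in flat space. Finally, the ordered set of monotone vector fields determines the manifold up to affine equivalence.

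## 2. *Preliminaries*

Throughout, $M$ and $N$ are smooth Hadamard manifolds of finite dimensions $m,n\geqslant2$, and $U\subseteq M$ and $V\subseteq N$ are nonempty open convex sets. An element of $TU$ is written $p=(x,u)$, with $x=\pi p\in U$ and $u\in T_xM$. The spaces $T_xM$ are the *fibres*. A multivalued vector field is identified with its graph.

We use standard facts on the compactification $N\cup N(\infty)$, for which see [**6**, Chapter II.8]. A point $z\in N$ is joined to any other point of the compactification by a unique segment or ray, whose initial direction depends continuously on that point. Two geodesic lines are *parallel* if they have the same ends. Busemann functions are convex and of class $C^2$ (see [**8**]).

For $p=(x,u)$ and $q=(y,v)$, let $\gamma:[0,1]\to M$ be the geodesic from $x$ to $y$, and set

$$\sigma(p,q):=-\langle u,\exp_x^{-1}y\rangle-\langle v,\exp_y^{-1}x\rangle=\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle. \tag{2.1}$$

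This is the derivative of $\frac12\mathrm d^2$ at $(x,y)$ in the direction $(u,v)$.

DEFINITION 2.1. The vectors $p$ and $q$ are *related* if $\sigma(p,q)\geqslant0$. A subset of $TU$ is *monotone* if any two of its elements are related. A *monotone equivalence* is a bijection $\Phi:TU\to TV$ such that $A\subseteq TU$ is monotone if and only if $\Phi(A)$ is monotone. Equivalently,

$$\sigma(p,q)\geqslant0\iff\sigma(\Phi p,\Phi q)\geqslant0\qquad\forall p,q\in TU.$$

This notion of monotonicity is that of [**13**, Definition 3.1]. We shall repeatedly use the fact that the restriction of $\sigma(p,\cdot)$ to a fibre $T_zM$ is an affine function with gradient $-\exp_z^{-1}\pi p$.

Let $\mathcal P(V)$ be the set of parallel vector fields on $V$ that are complete in $V$. Parallel fields commute, so $\mathcal P(V)$ is a vector space; let $k=k(V)$ be its dimension. The members of an orthonormal basis are gradients of affine functions. Let $V_0$ be the common zero set of these functions. The flows of the fields give an isometry

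$$V=V_0\times\mathbb R^k. \tag{2.2}$$

We call $\mathbb R^k$ the *Euclidean factor* of $V$. For $V=N$ it is the Euclidean de Rham factor, and it is trivial if $V$ contains no geodesic line. On $TV=TV_0\times\mathbb R^k\times\mathbb R^k$ we have

$$\sigma\big((p_0,a,b),(q_0,a',b')\big)=\sigma(p_0,q_0)+Q(a-a',b-b'),\qquad Q(a,b):=\langle a,b\rangle. \tag{2.3}$$

Let $O(k,k)$ be the group of linear maps preserving $Q$. For $G\in O(k,k)$, write $\tilde G:=\mathrm{id}_{TV_0}\times G$.

LEMMA 2.2. *Let $\Gamma\subseteq V$ be a geodesic line. If every point of $V$ lies on a geodesic line of $N$ parallel to $\Gamma$, then $\Gamma$ is contained in a slice $\{y^0\}\times\mathbb R^k$ of* (2.2).

*Proof.* By [**6**, Theorem II.2.14], the union of the parallels to $\Gamma$ is convex and isometric to a product $Y\times\mathbb R$, the parallels being the sets $\{y\}\times\mathbb R$. The second coordinate is affine along geodesics and is, up to sign, a Busemann function of $\Gamma$. Its gradient on $V$ is therefore a parallel unit field tangent to the parallels.

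It remains to check that this field is complete in $V$. Write $\Gamma=\{y_0\}\times\mathbb R$ and let $(y,t_0)\in V\setminus\Gamma$. Prolong the segment from $(y_0,t_0)$ to $(y,t_0)$ slightly, to a point $(y',t_0)\in V$. Each point $(y,t)$ lies on a segment from $(y',t_0)$ to a point of $\Gamma$, and hence belongs to $V$. □

A diffeomorphism $f:U\to V$ is *geodesic* if it maps geodesic segments onto geodesic segments. It is *affine* if it preserves the Levi-Civita connections. We write $J_f=|\det df|$, computed in orthonormal bases. The following classical formulas of Levi-Civita and Sinjukov can be found in [**10**, Section 2.2] and [**16**, Sections 1.1 and 2.5].

PROPOSITION 2.3. *Let $f:U\to V$ be a geodesic diffeomorphism, let $\bar g$ be the pullback of the metric of $N$, and put $\phi=(m+1)^{-1}\log J_f$.*

(i) *The connection of $\bar g$ is $\bar\nabla_vw=\nabla_vw+d\phi(v)w+d\phi(w)v$. Thus a geodesic $\gamma(t)$ of $U$ has a $\bar g$-affine parameter $\tau$ with $d\tau/dt=e^{2\phi(\gamma(t))}$.*

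(ii) *The positive self-adjoint tensor $L$ defined by $\bar g(Lv,w)=e^{2\phi}\langle v,w\rangle$ satisfies $\det L=e^{-2\phi}$ and*

$$(\nabla_wL)v=\langle\Lambda,v\rangle w+\langle w,v\rangle\Lambda,\qquad\Lambda:=\tfrac12\operatorname{grad}\operatorname{tr}L. \tag{2.4}$$

## 3. *Monotone equivalences*

Let $f:U\to V$ be a geodesic diffeomorphism, $c>0$, and $Z$ a Killing field on $V$. We denote the map (1.2) by $\Phi_{f,c,Z}$. The first proposition is the two-point form of the projective invariance mentioned in Section 1.

PROPOSITION 3.1. *The maps $\Phi_{f,c,Z}$, and the maps $\tilde G$ with $G\in O(k,k)$, are monotone equivalences.*

*Proof.* For $\tilde G$, use (2.3). Adding $Z$ leaves (2.1) unchanged, because $\langle Z,\gamma'\rangle$ is constant along geodesics. Multiplying by $c$ multiplies $\sigma$ by $c$. Finally, by Proposition 2.3(i), the curve $f\circ\gamma$ has velocity $e^{-2\phi}df(\gamma')$ in an affine parameter, and

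$$\big\langle e^{2\phi}(df^*)^{-1}u,\ e^{-2\phi}df(\gamma')\big\rangle=\langle u,\gamma'\rangle.$$

By (2.1), the map $\Phi_{f,1,0}$ preserves the sign of $\sigma$. □

For the converse we need a class of curves defined by the relation alone.

DEFINITION 3.2. A *pencil* is an injective map $t\mapsto p_t$ from $\mathbb R$ to $TU$ such that, for each $q\in TU$, both

$$I(q):=\{t\in\mathbb R:\sigma(q,p_t)\geqslant0\}$$

and its complement are convex. Its *neutral set* consists of those $q$ for which $I(q)=\emptyset$ or $I(q)=\mathbb R$.

A monotone equivalence carries pencils to pencils, and neutral sets to the corresponding neutral sets. Every *vertical line* $p_t=(x,u+tw)$, with $w\neq0$, is a pencil, since $\sigma(q,p_t)$ is affine in $t$. Its neutral set is

$$H=\{q\in TU:\langle w,\exp_x^{-1}\pi q\rangle=0\}. \tag{3.1}$$

LEMMA 3.3. *Let $p_t=(x_t,u_t)$ be a pencil, and let $\ell_t^z$ be the restriction of $\sigma(p_t,\cdot)$ to $T_zM$. Then one of the following holds.*

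(i) *All the $x_t$ coincide, and $u_s\in[u_r,u_t]$ whenever $r<s<t$.*

(ii) *The map $t\mapsto x_t$ is a strictly monotone map into a geodesic line $\Gamma$. Moreover, for $z\in U\setminus\Gamma$ and $r<s<t$, there are $\alpha,\beta\geqslant0$ with*

$$\ell_s^z=\alpha\ell_r^z+\beta\ell_t^z,\qquad \exp_z^{-1}x_s=\alpha\exp_z^{-1}x_r+\beta\exp_z^{-1}x_t. \tag{3.2}$$

*Proof.* Fix $r<s<t$. By Definition 3.2, for each $z\in U$,

$$\{\ell_r^z\geqslant0\}\cap\{\ell_t^z\geqslant0\}\subseteq\{\ell_s^z\geqslant0\}\subseteq\{\ell_r^z\geqslant0\}\cup\{\ell_t^z\geqslant0\}. \tag{3.3}$$

Suppose first that $x_r=x_t=x$. Taking $z=x$ gives $\ell_s^x\geqslant0$ on all of $T_xM$, so $x_s=x$. For $z\neq x$, the three functions have the same nonzero gradient. Hence (3.3) says that $\langle u_s,h\rangle$ lies between $\langle u_r,h\rangle$ and $\langle u_t,h\rangle$, where $h=\exp_x^{-1}z$. All directions $h$ occur, because $U$ is open. Thus $u_s\in[u_r,u_t]$.

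Suppose next that $x_r\neq x_t$. Let $\Gamma$ be the geodesic line through these points and let $z\in U\setminus\Gamma$. The gradients of $\ell_r^z$ and $\ell_t^z$ are independent. The first inclusion in (3.3) therefore gives

$$\ell_s^z=\alpha\ell_r^z+\beta\ell_t^z+\varepsilon,\qquad\alpha,\beta,\varepsilon\geqslant0.$$

The second inclusion forces $\varepsilon=0$ and $(\alpha,\beta)\neq(0,0)$. This proves (3.2) and shows that $x_s\neq z$. As $z$ was arbitrary, $x_s\in\Gamma$.

Assume that $x_s\notin[x_r,x_t]$. Choose $z\in U\setminus\Gamma$ close to a point of $\Gamma$ lying strictly between $x_s$ and that segment. Then $\exp_z^{-1}x_s$ has negative inner product with both $\exp_z^{-1}x_r$ and $\exp_z^{-1}x_t$, contrary to (3.2).

If $x_s=x_r$, then $(\alpha,\beta)=(1,0)$. Thus $\langle u_s-u_r,\exp_{x_r}^{-1}z\rangle=0$ for all $z\in U\setminus\Gamma$, and $p_s=p_r$, contrary to injectivity. Likewise $x_s\neq x_t$. Hence $x_s$ lies strictly between $x_r$ and $x_t$.

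In every triple, then, the base points are either all equal, or distinct and arranged in order on a geodesic. If two base points of the pencil coincide, then all do, and (i) holds. Otherwise (ii) holds. □

LEMMA 3.4. *Let $H$ be the neutral set of a vertical line. A pencil with two points in $H$ is contained in $H$.*

*Proof.* By (3.1), $H$ is a union of fibres. This settles pencils of type (i).

Consider a pencil of type (ii), with base points $y_t\in\Gamma$. It suffices to show that any two of the vectors $\exp_x^{-1}y_t$ span all the others. If $x\notin\Gamma$, any two are independent, and any three are dependent by (3.2). If $x\in\Gamma$, they are distinct vectors in a one-dimensional subspace. □

The next lemma shows that a vertical line can be tilted only in a Euclidean direction.

LEMMA 3.5. *Let $\Phi:TU\to TV$ be a monotone equivalence, and let $q_t=(y_t,v_t)$ be the image of a vertical line. Either the $y_t$ coincide, or they lie on a geodesic line in a slice $\{y^0\}\times\mathbb R^k$ and tend to both ends of that line. In either case, $\sigma(q_r,q_t)=0$ for all $r,t$.*

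*Proof.* We may assume that the pencil $(q_t)$ is of type (ii), with geodesic line $\Gamma$. Let $H'$ be its neutral set. By Lemma 3.4, transported by $\Phi$, every pencil of $TV$ with two points in $H'$ is contained in $H'$.

As $t\to\pm\infty$, the points $y_t$ have limits $y_\pm$ in the compactification of $\Gamma$. Fix $z\in V\setminus\Gamma$, and let $e_\pm$ be the unit vectors at $z$ pointing to $y_\pm$. We claim that

$$e_+=-e_-. \tag{3.4}$$

Any two of the functions $\ell_t^z$ have independent gradients. By (3.2), all these functions lie in the span of $\ell_0^z$ and $\ell_1^z$. Hence they have a common zero $w_0\in T_zN$.

If (3.4) fails, the open set

$$C=\{h\in T_zN:\langle h,e_+\rangle>0,\ \langle h,e_-\rangle>0\}$$

contains $e_++e_-$. Let $h\in C$. Then

$$\ell_t^z(w_0-h)=\langle h,\exp_z^{-1}y_t\rangle\geqslant0$$

for all large $|t|$, and hence for all $t$ by (3.2). So $H'\cap T_zN$ contains the nonempty open set $w_0-C$. Straight lines in $T_zN$ are pencils, and each point of $T_zN$ lies on a straight line that meets $w_0-C$ in more than one point. It follows that $T_zN\subseteq H'$. However, some $w$ satisfies $\ell_0^z(w)>0>\ell_1^z(w)$, and this $w$ is not in $H'$. This proves (3.4).

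Thus $z$ lies on a geodesic joining $y_-$ to $y_+$. If either of these points belonged to $N$, uniqueness of segments and rays would give $z\in\Gamma$. Therefore both lie at infinity, $\Gamma\subseteq V$ by convexity, and $z$ lies on a parallel to $\Gamma$. Since $z$ was arbitrary, Lemma 2.2 places $\Gamma$ in a slice $\{y^0\}\times\mathbb R^k$.

In particular, $\exp_z^{-1}$ is affine on $\Gamma$. Let $r<s<t$ and write $y_s=(1-\theta)y_r+\theta y_t$ in the slice, with $0<\theta<1$. Then $(\alpha,\beta)=(1-\theta,\theta)$ in (3.2), so

$$\sigma(q,q_s)=(1-\theta)\sigma(q,q_r)+\theta\sigma(q,q_t)$$

whenever $\pi q\notin\Gamma$. By continuity of $\sigma$, this holds for all $q\in TV$. Taking $q=q_r$, $q=q_t$ and then $q=q_s$ gives $2\theta(1-\theta)\sigma(q_r,q_t)=0$. □

PROPOSITION 3.6. *Let $\Phi:TU\to TV$ be a monotone equivalence.*

(i) *If $\Phi(T_xM)\subseteq T_yN$, then $\Phi:T_xM\to T_yN$ is an affine isomorphism.*

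(ii) *There is $G\in O(k,k)$ such that $\tilde G^{-1}\circ\Phi$ maps every fibre onto a fibre.*

*Proof.* (i) Each element of $\Phi^{-1}(T_yN)$ is related to all of $T_xM$. A nonconstant affine function takes negative values, so such an element lies in $T_xM$. Hence $\Phi(T_xM)=T_yN$.

By Lemma 3.3(i), both this bijection and its inverse map straight lines into straight lines. They therefore preserve affine subspaces, and $m=n$. The fundamental theorem of affine geometry [**4**, Theorem 2.6.3] now shows that the bijection is affine.

(ii) Fix $x\in U$. Any two points of $T_xM$ lie on a vertical line. By Lemma 3.5 and (2.3),

$$\Phi(T_xM)\subseteq T_{y^0}V_0\times\Sigma$$

for some $y^0\in V_0$ and some set $\Sigma\subseteq\mathbb R^k\times\mathbb R^k$ on whose differences $Q$ vanishes. By polarization, $\Sigma$ lies in a translate of a totally isotropic subspace. By Witt's theorem, there is $G\in O(k,k)$ such that $G^{-1}$ maps this subspace into $\{0\}\times\mathbb R^k$. By (i), the monotone equivalence $\Psi=\tilde G^{-1}\circ\Phi$ maps $T_xM$ affinely onto some fibre $T_yN$.

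Now let $x'\in U\setminus\{x\}$ and $q\in T_{x'}M$. The vectors of $T_xM$ related to $q$ form a half-space with outer normal $\exp_x^{-1}x'$. Its image under $\Psi$ is a half-space of $T_yN$ with outer normal $\exp_y^{-1}\pi\Psi(q)$. Since $\Psi$ is affine on $T_xM$, the direction of this normal is the same for all $q\in T_{x'}M$.

Thus $\pi\Psi(T_{x'}M)$ lies in one geodesic ray from $y$. By Lemma 3.5, the map $\pi\Psi$ must be constant on each vertical line of $T_{x'}M$. So $\Psi$ maps $T_{x'}M$ into a fibre, and onto it by (i). □

PROPOSITION 3.7. *A monotone equivalence $\Psi:TU\to TV$ that maps fibres onto fibres has the form $\Phi_{f,c,Z}$.*

*Proof.* By Proposition 3.6(i),

$$\Psi(x,u)=(f(x),\ B_xu+Z(f(x))),$$

where $f:U\to V$ is a bijection, each $B_x$ is a linear isomorphism, and $Z$ is a vector field on $V$. No regularity in $x$ is known yet.

Let $x\neq y$. On $T_xM\times T_yM$, the nonzero linear function $\sigma$ and the affine function $\sigma(\Psi\,\cdot,\Psi\,\cdot)$ are nonnegative on the same half-space. Hence the second is $\kappa(x,y)$ times the first, where $\kappa(x,y)=\kappa(y,x)>0$. Comparing constant and linear terms gives

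$$\langle Z(z),\exp_z^{-1}z'\rangle=-\langle Z(z'),\exp_{z'}^{-1}z\rangle\qquad\forall z,z'\in V, \tag{3.5}$$

$$B_x^*\exp_{f(x)}^{-1}f(y)=\kappa(x,y)\exp_x^{-1}y. \tag{3.6}$$

Choose $m$ points $z_i'\in V$ such that the vectors $\exp_z^{-1}z_i'$ form a basis for all $z$ near a given point. Then (3.5) shows that $Z$ is smooth there. It also says that $\langle Z,\gamma'\rangle$ is constant along geodesics. Hence $Z$ is a Killing field.

By (3.6), two points lie in opposite directions from $x$ if and only if their images lie in opposite directions from $f(x)$. So $f$ and $f^{-1}$ map segments onto segments.

To prove that $f$ is smooth near $y_0\in U$, choose $x_1,x_2\in U$ such that $x_1,x_2,y_0$ do not lie on a geodesic. Their images do not lie on a geodesic either. Let $\Theta(z)$ be the pair of unit vectors at $f(x_1)$ and $f(x_2)$ pointing to $z$. By (3.6), the map $\Theta\circ f$ is smooth near $y_0$.

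Consequently, if $y_j\to y_0$, every cluster point of $f(y_j)$ in $N\cup N(\infty)$ lies on both compactified rays from $f(x_1)$ and $f(x_2)$ through $f(y_0)$. These rays meet only at $f(y_0)$, so $f$ is continuous at $y_0$. The kernels of the differentials of the two components of $\Theta$ at $f(y_0)$ are the tangent lines to the two rays. Thus $\Theta$ is an immersion there and has a smooth local left inverse. It follows that $f$ is smooth near $y_0$. The same argument applies to $f^{-1}$, so $f$ is a geodesic diffeomorphism.

By Proposition 3.1, $\Phi_{f,1,Z}^{-1}\circ\Psi$ is a monotone equivalence. It has the form $(x,u)\mapsto(x,C_xu)$ with $C_x$ linear. Apply (3.6) to this map, with its own symmetric factor $\kappa$. Every nonzero vector is then an eigenvector of $C_x^*$, so $C_x=c(x)\,\mathrm{Id}$ and $\kappa(x,y)=c(x)$. Since $\kappa$ is symmetric and positive, $c$ is a positive constant. □

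Propositions 3.1, 3.6 and 3.7 together give the main theorem.

THEOREM 3.8. *Let $U$ and $V$ be nonempty open convex subsets of Hadamard manifolds of finite dimensions $m,n\geqslant2$, and let $k$ be the dimension of the Euclidean factor of $V$. A bijection $\Phi:TU\to TV$ is a monotone equivalence if and only if $m=n$ and*

$$\Phi=\tilde G\circ\Phi_{f,c,Z}$$

*for a geodesic diffeomorphism $f:U\to V$, a constant $c>0$, a Killing field $Z$ on $V$ and some $G\in O(k,k)$. The factor $\tilde G$ can be omitted if $k=0$ or if $\Phi$ maps fibres onto fibres.*

REMARK 3.9. The restriction on the dimension is needed, since $(x,u)\mapsto(x,u^3)$ is a monotone equivalence of $T\mathbb R$. Preservation in both directions is needed as well. Adding any single-valued monotone field defined on $U$ is a bijection of $TU$ that sends monotone sets to monotone sets.

## 4. *Monotone equivalences between whole manifolds*

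When $U=M$ and $V=N$, completeness restricts $f$ further. Rigidity of geodesic diffeomorphisms is known, for example, for closed negatively curved manifolds [**14**] and, apart from spherical space forms, for complete Einstein metrics [**10**].

We include a proof of the auxiliary statement that we need, built from standard tools of that subject. The ordering of the eigenvalues of $L$ is as in [**14**], and the comparison of affine parameters is as in [**10**]. The form $\omega$ below is a coordinate differential in Levi-Civita's normal form (see [**5**, Section 2.1]).

LEMMA 4.1. *A geodesic diffeomorphism $f:M\to N$ is affine.*

*Proof.* We use the notation of Proposition 2.3. It suffices to show that $\Lambda=0$, because then $L$ is parallel and $\phi$ is constant. Let $0<\rho_1\leqslant\dots\leqslant\rho_m$ be the eigenvalues of $L$.

*Step 1: the tensor $L$ along a geodesic.* Let $\gamma$ be a unit-speed geodesic of $M$. It leaves every compact set and $\bar g$ is complete, so

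$$\int_0^\infty\frac{dt}{\det L(\gamma(t))}=\infty. \tag{4.1}$$

By (2.4), the compression $D$ of $L$ to $\gamma'^\perp$ is parallel along $\gamma$. Its eigenvalues $\delta_1\leqslant\dots\leqslant\delta_{m-1}$ are therefore constant, and $\rho_i\leqslant\delta_i\leqslant\rho_{i+1}$ along $\gamma$. Since any two points lie on a geodesic,

$$\sup_M\rho_1\leqslant\mu:=\inf_M\rho_2.$$

Let $b$ be the normal component of $L\gamma'$. By (2.4), $b'$ is the normal component of $\Lambda$. For $z\perp\gamma'$, evaluate the Ricci identity

$$\nabla^2_{z,\gamma'}L-\nabla^2_{\gamma',z}L=[R(z,\gamma'),L]$$

on the pair $(\gamma',\gamma')$. This gives $\langle\nabla_z\Lambda,\gamma'\rangle=-\langle R(b,\gamma')\gamma',z\rangle$. As $\Lambda$ is a gradient, the left side equals $\langle b'',z\rangle$. Hence $b$ is a Jacobi field.

Suppose now that

$$\gamma'(0)\text{ is an eigenvector of }L\quad\text{and}\quad\Lambda(\gamma(0))\notin\mathbb R\gamma'(0). \tag{4.2}$$

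Then $b(0)=0$ and $b'(0)\neq0$. Nonpositive curvature gives $\|b(t)\|\geqslant t\|b'(0)\|$ for $t\geqslant 0$. Since $L$ is positive,

$$\|b\|^4=\langle L\gamma',b\rangle^2\leqslant\langle L\gamma',\gamma'\rangle\langle Lb,b\rangle\leqslant\rho_m\delta_{m-1}\|b\|^2.$$

So $\rho_m$ grows at least quadratically along $\gamma$. Together with (4.1) and the inequality $\det L\geqslant\rho_1\mu^{m-2}\rho_m$, this shows that (4.2) implies

$$\int_0^\infty\frac{dt}{\rho_m(\gamma(t))}<\infty\qquad\text{and}\qquad\inf_{t\geqslant0}\rho_1(\gamma(t))=0. \tag{4.3}$$

*Step 2: a closed form.* On the open set $O=\{\rho_1<\mu\}$, the eigenvalue $\rho:=\rho_1$ is simple and smooth. We work on the double cover of $O$ on which a corresponding unit eigenvector $e$ is defined. Let $S$ be the inverse of $L-\rho$ on $e^\perp$, extended by $Se=0$, and put $W=\prod_{j\geqslant2}(\rho_j-\rho)$. Differentiating $Le=\rho e$ and using (2.4) gives

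$$d\rho=2\langle\Lambda,e\rangle e^\flat,\qquad\nabla_we=-\langle\Lambda,e\rangle Sw-\langle w,e\rangle S\Lambda. \tag{4.4}$$

Thus $de^\flat=(S\Lambda)^\flat\wedge e^\flat$. For $z\perp e$ we also have

$$d\log W(z)=\operatorname{tr}(S\nabla_zL)=2\langle S\Lambda,z\rangle.$$

Hence $\omega:=W^{-1/2}e^\flat$ is closed. Moreover, $\operatorname{tr}L-\rho$ is constant along each integral curve of $e$, by (4.4). So $W\leqslant(\operatorname{tr}L-\rho)^{m-1}$ is bounded along each such curve.

*Step 3: the function $\rho_1$ is constant.* Suppose that $d\rho\neq0$ at some $x\in O$. Let $\gamma$ start at $x$ in the direction of an eigenvector orthogonal to $e$. By (4.4), condition (4.2) holds. Also $\delta_1=\rho(x)$, so $\rho\leqslant\rho(x)<\mu$ along $\gamma$. In particular $\gamma$ stays in $O$, and we lift it to the cover.

The adjugate of $L-\rho$ is $We\otimes e$. Therefore, along $\gamma$,

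$$W\langle e,\gamma'\rangle^2=\det(D-\rho)\leqslant\det D,\qquad W\geqslant(1-\rho(x)/\mu)^{m-1}\mu^{m-2}\rho_m.$$

Thus $|\omega(\gamma')|\leqslant\mathrm{const}/\rho_m$. By (4.3), the function $s(t):=\int_0^t\omega(\gamma')$ is bounded on $[0,\infty)$.

Choose $\nu\in(\rho(x),\mu)$ and a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\rho(x)]$ and is positive exactly on $(-\infty,\nu)$. The field $\xi=\chi(\rho)W^{1/2}e$ has bounded speed along each orbit. It is supported over the closed subset $\{\rho_1\leqslant\nu\}$ of $M$. Hence it has a complete flow $F_s$.

On the invariant set $\{\rho<\nu\}$, the form $\omega/\chi(\rho)$ is closed, because $d\rho\wedge\omega=0$. It takes the value $1$ on $\xi$, so the flow preserves it. For fixed $t_0$, the curve

$$t\longmapsto F_{s(t_0)-s(t)}(\gamma(t))$$

is consequently tangent to $\ker\omega\subseteq\ker d\rho$. Comparing $t=t_0$ with $t=0$ gives

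$$\rho(\gamma(t_0))=\rho(F_{s(t_0)}(\gamma(0))).$$

Since $s$ is bounded, the right side has a positive lower bound for $t_0\geqslant0$. This contradicts (4.3).

Thus $\rho_1$ is locally constant on $O$. If $O\neq\emptyset$, some nonempty level set of $\rho_1$ is both open and closed. If $O=\emptyset$, then $\rho_1\equiv\mu$. In both cases $\rho_1$ is constant.

It follows that (4.3), and hence (4.2), never holds. At each point, $\Lambda$ is then a multiple of every eigenvector of $L$. Since $m\geqslant2$, we conclude that $\Lambda=0$. □

The Jacobian of an affine map is constant and can be absorbed into $c$. Theorem 3.8 therefore takes the following form.

THEOREM 4.2. *Let $M$ and $N$ be Hadamard manifolds of finite dimension at least two. The monotone equivalences $TM\to TN$ are exactly the maps $\tilde G\circ\Psi$, where $G\in O(k(N),k(N))$ and*

$$\Psi(x,u)=\big(f(x),\ c\,(df_x^*)^{-1}u+Z(f(x))\big), \tag{4.5}$$

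*with $f:M\to N$ an affine diffeomorphism, $c>0$ and $Z$ a Killing field on $N$. Those that map fibres onto fibres are exactly the maps* (4.5).

## 5. *Applications*

We now answer the three particular questions of Section 1. The standing assumption that the dimensions are finite and at least two remains in force.

### 5.1. *Reduction to the linear theory*

THEOREM 5.1. *There is a monotone equivalence from $TU$ onto $\Omega\times\mathbb R^n$, for some $n\geqslant2$ and some open convex set $\Omega\subseteq\mathbb R^n$, if and only if $U$ has constant sectional curvature. There is one from $TM$ onto $\mathbb R^n\times\mathbb R^n$ for some $n\geqslant 2$ if and only if $M$ is flat. In particular,* (1.1) *is a monotone equivalence only when $M$ is flat.*

*Proof.* By Theorem 3.8, the first kind of equivalence exists exactly when there is a geodesic diffeomorphism $U\to\Omega$. By Beltrami's theorem (see [**15**]), this forces constant curvature. Conversely, if $U$ has constant curvature, normal coordinates identify it isometrically with an open convex subset of a Euclidean or hyperbolic space. In the hyperbolic case, the Klein model supplies the geodesic diffeomorphism.

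The second assertion follows from Theorem 4.2, since affine diffeomorphisms preserve flatness. □

REMARK 5.2. Surjectivity cannot be dropped. Realize complex hyperbolic space as the set of negative lines in $\mathbb C^{r,1}$, with $r\geqslant2$. Let $E_x$ be the orthogonal projector onto the line $x$, and let $\mathcal E$ be the real vector space of operators self-adjoint for the Hermitian form. With holomorphic curvature $-4$, we have $\operatorname{tr}(E_xE_y)=\cosh^2\mathrm d(x,y)$. Differentiation gives, for $x\neq y$,

$$-\operatorname{tr}\big((dE(u)-dE(v))(E_x-E_y)\big)=\frac{\sinh 2\mathrm d(x,y)}{\mathrm d(x,y)}\,\sigma\big((x,u),(y,v)\big).$$

So $(x,u)\mapsto(E_x,-\operatorname{tr}(dE(u)\,\cdot))$ is an injection into $\mathcal E\times\mathcal E^*$ that preserves monotonicity in both directions, although the curvature is not constant.

### 5.2. *Inversion of vector fields*

One might hope to find more transformations by asking only that a smaller class of fields be preserved. The following lemma excludes this for every class containing the subdifferentials of real-valued convex functions.

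LEMMA 5.3. *Any two related vectors of $TM$ lie in the subdifferential of one convex function $h:M\to\mathbb R$.*

*Proof.* Let the vectors be $(x,u)$ and $(y,v)$, and take $C\geqslant\max\{\|u\|,\|v\|\}$. If $x=y$, use $h=C\,\mathrm d(\cdot,x)$.

Otherwise, let $\gamma$ be the unit-speed geodesic with $\gamma(0)=x$ and $\gamma(l)=y$, where $l>0$. By (2.1),

$$a:=\langle u,\gamma'(0)\rangle\leqslant b:=\langle v,\gamma'(l)\rangle.$$

Let $h_0$ be $|a|$ times a Busemann function of the appropriate end of $\gamma$, so that $\operatorname{grad}h_0=a\gamma'$ along $\gamma$. Put

$$h=h_0+\frac{b-a}{2l}\,\mathrm d^2(\cdot,x)+C\,\mathrm d(\cdot,\gamma(\mathbb R)).$$

All three terms are convex. The sum of the first two has gradient $a\gamma'(0)$ at $x$ and $b\gamma'(l)$ at $y$. At points of $\gamma$, every normal vector of length at most $C$ is a subgradient of the third term. Hence $u\in\partial h(x)$ and $v\in\partial h(y)$. □

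Euclidean inversion sends subdifferentials to subdifferentials, and it sends each fibre to the graph of a constant operator. The next theorem shows that even a weak form of these two properties forces flatness.

THEOREM 5.4. *Let $\Phi:TM\to TN$ be a bijection. Suppose that both $\Phi$ and $\Phi^{-1}$ send the subdifferential of every real-valued convex function to a monotone set. Then $\Phi$ is a monotone equivalence, and the following assertions hold.*

(i) *If $M$ has no Euclidean factor, then $\Phi$ has the form* (4.5).

(ii) *If the image of some fibre meets each fibre at most once, then $M$ and $N$ are flat.*

*Proof.* By Lemma 5.3, both $\Phi$ and $\Phi^{-1}$ preserve related pairs, so Theorem 4.2 applies. Affine diffeomorphisms preserve parallel fields. Hence $k(M)=k(N)$, which gives (i).

For (ii), write $N=N_0\times\mathbb R^k$. The image of a fibre is the product of a tangent space of $N_0$ with an affine $k$-plane. The hypothesis forces $N_0$ to be a point. Thus $N$ is flat, and so is $M$. □

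The subdifferential of a real-valued convex function is maximal monotone with full domain [**13**, Theorem 5.1]. Theorem 5.4 therefore applies to every bijection that carries the everywhere defined maximal monotone fields on $M$ onto those on $N$. This is the class characterized in [**13**, Theorem 3.7].

### 5.3. *Recovering the manifold and the proximal point algorithm*

Following the convention of [**13**], let $\mathcal M(M)$ be the set of monotone multivalued vector fields on $M$ with nonempty closed convex domain. Order it by inclusion of graphs. In the next theorem, no map between the tangent bundles is given in advance.

THEOREM 5.5. *The order isomorphisms $\mathcal M(M)\to\mathcal M(N)$ are exactly the maps $A\mapsto A'$ given by*

$$A'(f(x))=c\,(df_x^*)^{-1}A(x)+Z(f(x)), \tag{5.1}$$

*where $f:M\to N$ is an affine diffeomorphism, $c>0$ and $Z$ is a Killing field on $N$. Thus the two ordered sets are isomorphic if and only if $M$ and $N$ are affinely equivalent.*

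*Proof.* The maps (5.1) preserve monotonicity and closed convex domains in both directions. They are therefore order isomorphisms.

Conversely, the minimal elements of $\mathcal M(M)$ are the single vectors. An order isomorphism thus induces a bijection $\Phi:TM\to TN$, and it sends each $A$ to $\Phi(A)$. By Lemma 5.3, two minimal elements have a common upper bound if and only if they are related. Hence $\Phi$ is a monotone equivalence.

A set of two vectors has convex domain if and only if it lies in one fibre, and in that case it is monotone. So $\Phi$ maps fibres onto fibres, and Theorem 4.2 gives (5.1). □

Recall that the proximal point algorithm of [**13**] generates sequences satisfying

$$0\in A(x_{j+1})-\lambda_j\exp_{x_{j+1}}^{-1}x_j,\qquad j=0,1,2,\ldots. \tag{5.2}$$

On an irreducible manifold, the ordered set and its zero field determine this algorithm, up to a common factor in the parameters.

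COROLLARY 5.6. *Let $M$ be irreducible in the sense of de Rham, and let $A\mapsto A'$ be an order isomorphism $\mathcal M(M)\to\mathcal M(N)$. Then the map $f$ in* (5.1) *is a homothety. If the zero field on $M$ corresponds to the zero field on $N$, there is $a>0$ with the following property: a sequence $\{x_j\}$ satisfies* (5.2) *for $A$ and $\{\lambda_j\}$ if and only if $\{f(x_j)\}$ satisfies it for $A'$ and $\{a\lambda_j\}$.*

*Proof.* The tensor $df^*df$ is parallel, self-adjoint and positive. By irreducibility, it equals $\eta\,\mathrm{Id}$ for a constant $\eta>0$. So $f$ is a homothety and $(df^*)^{-1}=\eta^{-1}df$.

If the zero fields correspond, then $Z=0$ and $A'(f(x))=a\,df_xA(x)$ with $a=c/\eta$. Since $f$ is affine,

$$df_x\exp_x^{-1}y=\exp_{f(x)}^{-1}f(y).$$

Applying $a\,df$ to (5.2) proves the assertion. □
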